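# The Viscosity Projection Algorithm for Pseudocontractions in Hilbert Spaces: Adaptive Steps and Sharp Asymptotic Residual Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pan, Kang, and Kwun proved strong convergence of an explicit viscosity projection algorithm for Lipschitz pseudocontractions. We give an adaptive step rule under which the same recursion converges strongly for every continuous pseudocontractive self-mapping $T$ of a closed convex set that has a fixed point. With suitable viscosity weights, the residual is $O(n^{-\nu/2})$ whenever $T$ is $\nu$-Hölder near the limit, although the rule uses no constant of $T$. For each $\nu\in(0,1]$ we construct one mapping, in infinite dimension, for which no choice of real parameters gives $o(n^{-\nu/2})$. For $L$-Lipschitz mappings with $L>1$ we also find the best asymptotic constant. In the minimum-norm case, an explicit schedule gives $\limsup\sqrt n\,\|x_n-Tx_n\|\le\sqrt{L^2-1}\,\|p\|$, where $p$ is the limit, and no schedule can guarantee less.

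## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed, and convex. A mapping $T:C\to H$ is called

(i) *$L$-Lipschitz* if $\|Tx-Ty\|\le L\|x-y\|$, and a *$\kappa$-contraction* if this holds with $L=\kappa\in[0,1)$;

(ii) *pseudocontractive* if $\langle Tx-Ty,x-y\rangle\le\|x-y\|^2$, that is, if $I-T$ is monotone;

(iii) *strictly pseudocontractive* if $\|Tx-Ty\|^2\le\|x-y\|^2+k\|(I-T)x-(I-T)y\|^2$ for some $k<1$.

Each inequality is required for all $x,y\in C$.

Mann's iteration can fail for Lipschitz pseudocontractions even on compact sets [1]. One remedy, due to Bruck [2], is to add a vanishing pull towards a fixed anchor. It was developed for Lipschitz pseudocontractions by Chidume and Zegeye [3], and in projected form by Yao et al. [4]. Pan, Kang, and Kwun [5] replaced the anchor by a contraction $\varrho$, as in Moudafi's viscosity method [6]:

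$$x_{n+1}=\operatorname{proj}_C\big[\xi_n\varrho(x_n)+(1-\xi_n-\eta_n)x_n+\eta_nTx_n\big],\qquad x_0\in C. \tag{1}$$

Their main result reads as follows.

**Theorem 1** (see [5, Theorem 8]). *Let $T:C\to C$ be a Lipschitz pseudocontraction with $\operatorname{Fix}(T)\ne\emptyset$, and let $\varrho:C\to H$ be a $\kappa$-contraction. Assume that $\xi_n,\eta_n\in(0,1]$ satisfy*

(C1) $\xi_n\to0$ *and* $\sum\xi_n=\infty$;

(C2) $\xi_n/\eta_n\to0$ *and* $\eta_n^2/\xi_n\to0$;

(C3) $(\xi_n\eta_{n-1}-\xi_{n-1}\eta_n)/(\xi_n^2\eta_{n-1})\to0$.

*Then the iterates* (1) *converge in norm to the unique point $p$ with $p=\operatorname{proj}_{\operatorname{Fix}(T)}\varrho(p)$.*

Convergence without a Lipschitz condition is known for related schemes. See Bruck [2] for bounded domains, Nevanlinna [7] for global modifications of Bruck's scheme, and Zhou et al. [8] for generalized Lipschitz mappings.

Recent work concerns the size of the residual $\|x_n-Tx_n\|$. When $\varrho\equiv x_0$, recursion (1) is known as anchored gradient descent. For Lipschitz operators without constraints, Ryu et al. [9] obtained every rate exponent below $1/2$, and Surina et al. [10] reached $O(n^{-1/2})$; see also Chen [11]. Cai and Zheng [12] extended this rate to monotone inclusions in $\mathbb R^d$. If $I-T$ is $L_0$-Lipschitz, their theorem with $\xi_n=2/(n+2)$ and $\eta_n=1/(L_0\sqrt{n+2})$ gives

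$$\|x_n-Tx_n\|\le \frac{50(\sqrt{12}+1)\,L_0\,\|x_0-p\|}{\sqrt{n+1}}. \tag{2}$$

Adding an extragradient step yields $O(1/n)$ [13]. To our knowledge, it has not been decided whether better parameters alone can accelerate (1).

This paper improves Theorem 1 and answers that question in the asymptotic sense.

- **Continuous mappings.** If $\eta_n$ is computed from the iterates, then continuity of $T$ and (C1) suffice for strong convergence. No growth condition is needed, and $C$ may be unbounded. A single choice of $\xi_n$ gives the residual $O(\omega(n^{-1/2}))$ for every concave local modulus of continuity $\omega$, and $O(1/n)$ for strict pseudocontractions (Theorem 8).

- **The asymptotic constant.** Let $T$ be $L$-Lipschitz with $L>1$. Theorem 9 contains Theorem 1 and estimates the leading term of the residual. It yields schedules for which $\limsup\sqrt n\,\|x_n-Tx_n\|$ is at most $1+\varepsilon$ times
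$$\frac{\sqrt{L^2-1}}{1-\kappa}\,\|p-\varrho(p)\|. \tag{3}$$
For constant $\varrho$ one can take $\varepsilon=0$ (Corollary 13). Since $L=\sqrt{1+L_0^2}$ is always admissible, the numerical factor in (2) becomes $1$ in the limit.

- **Optimality.** Neither the constant (3) nor the order $n^{-\nu/2}$ for $\nu$-Hölder mappings can be improved, even by real parameters chosen with full knowledge of $T$ (Theorem 11).

Unlike (2), our estimates are asymptotic. The lower bounds concern the upper limit along an infinite run of (1). They do not address schedules designed for one terminal index.

Several ideas come from earlier work. The recursion for consecutive differences in Lemma 5 is taken from [10, 12], and residual estimates for the corresponding flow appear in [14]. Proposition 6 is a comparison estimate in the spirit of Kobayashi [15]. Adaptation to an unknown Hölder exponent is the theme of [16], and a running maximum serves as an estimate of an unknown distance in [17].

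## 2. Preliminaries

Unless stated otherwise, $T:C\to C$ is a continuous pseudocontraction with $\operatorname{Fix}(T)\neq\emptyset$, the mapping $\varrho:C\to H$ is a $\kappa$-contraction, and $\xi_n,\eta_n\in(0,1]$. We write

$$A=I-T,\qquad F=I-\varrho,\qquad \mu=1-\kappa,\qquad \gamma_n=\xi_n/\eta_n .$$

Thus (1) reads $x_{n+1}=\operatorname{proj}_C[x_n-\eta_nAx_n-\xi_nFx_n]$. The mapping $F$ is $2$-Lipschitz and $\mu$-strongly monotone, and $I-\tau F$ is $(1-\mu\tau)$-Lipschitz for $\tau\in[0,1]$.

Let $N_C$ be the normal cone operator of $C$. Put $M=A+N_C$ and $J_\sigma=(I+\sigma M)^{-1}$ for $\sigma>0$. If $c\in N_C(x)$, then $\langle c,Ax\rangle\ge0$ because $Tx\in C$. Hence

$$\|Ax\|\le\|w\|\qquad\text{for all } w\in Mx. \tag{4}$$

In particular, $M^{-1}0=\operatorname{Fix}(T)$.

**Lemma 2** (see [18] and [19, Chapters 20 and 23]). *The operator $M$ is maximal monotone. Consequently:*

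(i) *$\operatorname{Fix}(T)$ is closed and convex, and it contains the weak cluster points of any sequence $\{y_n\}\subset C$ with $Ay_n\to0$;*

(ii) *each $J_\sigma:H\to C$ is nonexpansive;*

(iii) *for each $z\in H$, the curve $\sigma\mapsto J_\sigma z$ is continuous and has strong limits as $\sigma\to0$ and as $\sigma\to\infty$.*

We denote by $p$ the fixed point of the contraction $\operatorname{proj}_{\operatorname{Fix}(T)}\varrho$. It satisfies $\langle Fp,z-p\rangle\ge0$ for all $z\in\operatorname{Fix}(T)$.

**Lemma 3** (see [20]). *Suppose that real sequences satisfy $a_{n+1}\le(1-\zeta_n)a_n+\zeta_nb_n$ and $\zeta_n\in[0,1]$ for large $n$, and that $\sum\zeta_n=\infty$. Then $\limsup a_n\le\limsup b_n$.*

The next lemma is the usual last step in a viscosity argument.

**Lemma 4.** *Assume* (C1). *If the iterates* (1) *are bounded, $Ax_n\to0$, and $\eta_n\|Ax_n\|=O(\xi_n)$, then $x_n\to p$.*

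*Proof.* Since $\langle Ax_n,x_n-p\rangle\ge0$, every sequence generated by (1) satisfies

$$\|x_{n+1}-p\|^2\le(1-2\mu\xi_n)\|x_n-p\|^2-2\xi_n\langle Fp,x_n-p\rangle+\|\eta_nAx_n+\xi_nFx_n\|^2. \tag{5}$$

Under our assumptions the last term is $O(\xi_n^2)$, and Lemma 2(i) gives $\liminf\langle Fp,x_n-p\rangle\ge0$. Now apply Lemma 3. □

**Lemma 5** (compare [12, Lemma 2]). *Let $(M_1,M_2)$ be either $(A,N_C)$ or $(0,M)$. Put $G_n=I-\eta_nM_1-\xi_nF$, and let $y_{n+1}=(I+\eta_nM_2)^{-1}G_ny_n$ with $y_0\in C$. Then there are $w_n\in My_n$ such that, for $n\ge1$,*

$$\begin{aligned}\|y_n-y_{n+1}\|^2&\le\eta_n\langle w_n+\gamma_nFy_n,\,y_n-y_{n+1}\rangle,\\ \eta_n(w_{n+1}+\gamma_nFy_{n+1})&=G_ny_n-G_ny_{n+1}.\end{aligned} \tag{6}$$

*Proof.* Put $c_{n+1}=(G_ny_n-y_{n+1})/\eta_n\in M_2y_{n+1}$ and $w_n=M_1y_n+c_n$. The identity follows by substitution. Moreover,
$$y_n-y_{n+1}=\eta_n(w_n+\gamma_nFy_n)+\eta_n(c_{n+1}-c_n).$$
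Take the inner product with $y_n-y_{n+1}$ and use the monotonicity of $M_2$. □

## 3. Main Results

We first show that a block of explicit steps is close to a single resolvent step. The estimate involves no modulus of continuity of $T$ and no regularity of $\{\eta_n\}$.

**Proposition 6.** *Suppose that the iterates* (1) *satisfy $\eta_n\|Ax_n\|+\xi_n\|Fx_n\|\le K\xi_n$ for all $n$, and put $K_1=13K^2/\mu$.*

(i) *Let $m<n$, $\tau=\sum_{k=m}^{n-1}\xi_k$, and $\sigma=\sum_{k=m}^{n-1}\eta_k$. If $\tau\le1$, then for every $y\in C$,*

$$\|x_n-J_\sigma(y-\tau Fy)\|^2\le(1-\mu\tau)\|x_m-y\|^2+K_1\tau^2. \tag{7}$$

(ii) *If* (C1) *holds and $\{x_n\}$ is bounded, then $\{x_n\}$ is relatively compact in norm.*

*Proof.* (i) Set $z=y-\tau Fy$, $y^+=J_\sigma z$, and $w=(z-y^+)/\sigma\in My^+$. Write
$$x_k-x_{k+1}=\xi_kFx_k+\eta_kAx_k+c_{k+1},\qquad c_{k+1}\in N_C(x_{k+1}).$$
Since $x_k\in C$, both $\|c_{k+1}\|$ and $\|x_{k+1}-x_k\|$ are at most $K\xi_k$. Thus $\|x_k-x_n\|\le K\tau$ for $m\le k\le n$.

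We have $\langle Ax_k-w,x_k-y^+\rangle\ge0$ and $\langle c_{k+1},x_{k+1}-y^+\rangle\ge0$. Replacing $x_k$ and $x_{k+1}$ by $x_n$ in the second arguments gives

$$\langle\eta_kAx_k+c_{k+1}-\eta_kw,\,x_n-y^+\rangle\ge-K\tau\,(2K\xi_k+\eta_k\|w\|). \tag{8}$$

With sums over $m\le k<n$, define
$$\tilde z=x_m-\sum\xi_kFx_k,\qquad g=\sum(\eta_kAx_k+c_{k+1})-\sigma w.$$
Then $\tilde z-z=(x_n-y^+)+g$ and $\sigma\|w\|\le\|g\|+2K\tau$. Summing (8), we obtain
$$\|x_n-y^+\|^2\le\|\tilde z-z\|^2+2K\tau(4K\tau+\|g\|)-\|g\|^2\le\|\tilde z-z\|^2+9K^2\tau^2.$$
Also $\|\tilde z-z\|\le(1-\mu\tau)\|x_m-y\|+2K\tau^2$. By convexity of the square,
$$\|\tilde z-z\|^2\le(1-\mu\tau)\|x_m-y\|^2+4K^2\tau^3/\mu.$$
This proves (7).

(ii) Define $Q_0=\{p\}$ and
$$Q_{l+1}=\{J_\sigma(y-\tau Fy):y\in Q_l,\ \tau\in[0,1],\ \sigma>0\}.$$
By Lemma 2, each curve $\{J_\sigma z:\sigma>0\}$ is totally bounded and the resolvents are nonexpansive. By induction, every $Q_l$ is totally bounded.

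Fix $\delta\in(0,1/2)$. By (C1), there are indices $n_0<n_1<\cdots$ such that the sum of $\xi_k$ over each block $n_j\le k<n_{j+1}$ lies in $[\delta,2\delta]$. Apply (7) on $l$ successive blocks, starting with $y=p$. For $j\ge l$ this gives
$$\operatorname{dist}(x_{n_j},Q_l)^2\le(1-\mu\delta)^l\sup_n\|x_n-p\|^2+2K_1\delta/\mu.$$
Choose $l$ so that the first term is at most $\delta$. Within a block, the iterates move by at most $2K\delta$. Hence all but finitely many iterates lie within $O(\sqrt\delta)$ of $Q_l$, with a constant independent of $\delta$. Since $\delta$ is arbitrary, $\{x_n\}$ is totally bounded. □

**Algorithm 7.** Choose $x_0\in C$, $r_{-1}>0$, and $\{\xi_n\}\subset(0,1]$. Set $\gamma_{-1}=\xi_{-1}=0$. For $n\ge0$, compute

$$\begin{aligned}r_n&=\max\{r_{n-1},\ \|x_n-\varrho(x_n)\|\},\\ \gamma_n&=\max\Big\{\Big(1-\frac{\mu\xi_{n-1}}2\Big)\gamma_{n-1},\ \ \xi_n,\ \ \frac{\|x_n-Tx_n\|}{3r_n}\Big\},\end{aligned} \tag{9}$$

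and obtain $x_{n+1}$ from (1) with $\eta_n=\xi_n/\gamma_n\in(0,1]$.

Each step uses one value of $T$, one value of $\varrho$, and one projection. The only constant that must be known is $\kappa$.

**Theorem 8.** *Let $T:C\to C$ be a continuous pseudocontraction with $\operatorname{Fix}(T)\ne\emptyset$, and let $\varrho:C\to H$ be a $\kappa$-contraction. If* (C1) *holds, then Algorithm 7 converges strongly to $p=\operatorname{proj}_{\operatorname{Fix}(T)}\varrho(p)$. For $\xi_n=2/(\mu n+2)$, the following also hold.*

(i) *Suppose that $\|Tx-Ty\|\le\omega(\|x-y\|)$ for all $x,y\in C$ in a neighborhood of $p$, where $\omega:[0,\infty)\to[0,\infty)$ is concave, nondecreasing, and not identically zero. Then*
$$\|x_n-Tx_n\|=O\big(\omega(n^{-1/2})\big).$$

(ii) *If $T$ is strictly pseudocontractive, then $\|x_n-Tx_n\|=O(1/n)$.*

*Proof.* We begin with boundedness. By (9),

$$\|Ax_n\|\le3r_n\gamma_n,\qquad \eta_n\|Ax_n\|+\xi_n\|Fx_n\|\le4r_n\xi_n. \tag{10}$$

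Let $D_n=\max\{r_{-1},\,2\|Fp\|/\mu,\,\|x_0-p\|,\dots,\|x_n-p\|\}$. Then $r_n\le3D_n$, and (5) yields
$$\begin{aligned}\|x_{n+1}-p\|^2&\le(1-\mu\xi_n)\|x_n-p\|^2+\xi_n\|Fp\|^2/\mu+16r_n^2\xi_n^2\\&\le\big(1-\tfrac34\mu\xi_n+144\xi_n^2\big)D_n^2.\end{aligned}$$
Thus $D_n$ is eventually constant, and $r_n$ increases to a finite limit $r>0$. Proposition 6 applies with $K=4r$.

Next, define an auxiliary sequence by $u_0=x_0$ and $u_{n+1}=J_{\eta_n}(u_n-\xi_nFu_n)$. Inequality (7) for blocks of length one gives

$$\|x_{n+1}-u_{n+1}\|^2\le(1-\mu\xi_n)\|x_n-u_n\|^2+K_1\xi_n^2. \tag{11}$$

Hence $x_n-u_n\to0$ and $\limsup\|Fu_n\|\le r$. We claim that

$$\limsup_{n\to\infty}\frac{\|Au_n\|}{\gamma_n}\le2r. \tag{12}$$

Apply Lemma 5 to $\{u_n\}$ with the pair $(0,M)$, and put $a_n=\|w_n+\gamma_nFu_n\|$. Since $G_n$ is $(1-\mu\xi_n)$-Lipschitz, (6) implies

$$a_{n+1}\le(1-\mu\xi_n)a_n+|\gamma_{n+1}-\gamma_n|\,\|Fu_{n+1}\|. \tag{13}$$

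From $\gamma_{n+1}\ge(1-\mu\xi_n/2)\gamma_n$ we get
$$|\gamma_{n+1}-\gamma_n|\le\gamma_{n+1}-(1-\mu\xi_n)\gamma_n.$$
Therefore, for any $R>r$ and all large $n$,
$$a_{n+1}-R\gamma_{n+1}\le(1-\mu\xi_n)(a_n-R\gamma_n).$$
Dividing by $\gamma_{n+1}$ and taking positive parts gives
$$\Big(\frac{a_{n+1}}{\gamma_{n+1}}-R\Big)^+\le\Big(1-\frac{\mu\xi_n}2\Big)\Big(\frac{a_n}{\gamma_n}-R\Big)^+ .$$
So $\limsup a_n/\gamma_n\le r$. By (4), $\|Au_n\|\le a_n+\gamma_n\|Fu_n\|$, and (12) follows.

Suppose that $n$ is large and that $\gamma_n$ equals the third entry in (9). Then $\|Ax_n\|=3r_n\gamma_n$, and (12) forces $\|Ax_n-Au_n\|\ge r\gamma_n/2$. Consequently, for all large $n$,

$$\gamma_n\le\max\Big\{\Big(1-\frac{\mu\xi_{n-1}}2\Big)\gamma_{n-1},\ e_n\Big\},\qquad e_n:=\xi_n+\frac2r\|Ax_n-Au_n\|. \tag{14}$$

By Proposition 6(ii), every subsequence has a further subsequence along which $x_n$ and $u_n$ converge to the same point of $C$. Continuity of $A$ therefore gives $e_n\to0$. For each $\varepsilon>0$, (14) now implies
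$$(\gamma_n-\varepsilon)^+\le(1-\mu\xi_{n-1}/2)(\gamma_{n-1}-\varepsilon)^+$$
for large $n$. Hence $\gamma_n\to0$. By (10) and Lemma 4, $x_n\to p$.

For the rest of the proof let $\xi_n=2/(\mu n+2)$. Then

$$\xi_{n+1}\ge(1-\mu\xi_n/2)\,\xi_n. \tag{15}$$

(i) Induction using (11) and (15) gives $\|x_n-u_n\|^2\le2K_1\xi_n/\mu$. Put $\omega_n=\omega(\sqrt{\xi_n})$. By concavity, $\omega(ct)\le\max\{1,c\}\,\omega(t)$, and $t\le\omega(t)/\omega(1)$ for $t\le1$. Both $x_n$ and $u_n$ tend to $p$, so $e_n=O(\omega_n)$.

Concavity and (15) also give $\omega_{n+1}\ge(1-\mu\xi_n/2)\omega_n$. By (14),
$$\gamma_n/\omega_n\le\max\{\gamma_{n-1}/\omega_{n-1},\ e_n/\omega_n\}$$
for large $n$. Thus $\gamma_n=O(\omega_n)$, and (10) proves (i).

(ii) By (10), it suffices to show that $\gamma_n=O(\xi_n)$, that is, $\inf\eta_n>0$. Suppose otherwise. With $m=n+2/\mu$, rule (9) gives $\eta_{n+1}/\eta_n\le m^2/(m^2-1)$. The product of these bounds converges, so $\eta_n\to0$.

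Strict pseudocontractivity means that $2\langle Ax-Ay,x-y\rangle\ge(1-k)\|Ax-Ay\|^2$. Once $\eta_n\le(1-k)(1-\xi_n)$, the mapping $(1-\xi_n)I-\eta_nA$ is therefore $(1-\xi_n)$-Lipschitz, and $I-\eta_nA-\xi_nF$ is $(1-\mu\xi_n)$-Lipschitz. Lemma 5 with the pair $(A,N_C)$ then gives (13), and hence (12), with $x_n$ in place of $u_n$. So the third entry in (9) is eventually smaller than $\gamma_n$. By (15), $\gamma_n=O(\xi_n)$, which contradicts $\eta_n\to0$. □

We turn to prescribed parameters and Lipschitz mappings. Assuming $L>1$ loses nothing, since a Lipschitz constant can be increased.

**Theorem 9.** *Let $T:C\to C$ be an $L$-Lipschitz pseudocontraction with $L>1$ and $\operatorname{Fix}(T)\ne\emptyset$, and let $\varrho:C\to H$ be a $\kappa$-contraction. Assume* (C1), *$\gamma_n=\xi_n/\eta_n\to0$, and*

$$\theta_n:=\frac{\gamma_{n-1}-\gamma_n}{\xi_n\gamma_n}\to\theta\ge0,\qquad \theta+\frac{L^2-1}2\limsup_{n\to\infty}\frac{\eta_n^2}{\xi_n}<1-\kappa. \tag{16}$$

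*Then the iterates* (1) *converge strongly to $p$, and*

$$\limsup_{n\to\infty}\frac{\|x_n-Tx_n\|}{\gamma_n}\le\|p-\varrho(p)\|. \tag{17}$$

*If $C=H$, then $(x_n-Tx_n)/\gamma_n\to\varrho(p)-p$ in norm.*

Conditions (C2) and (C3) give the special case in which both $\theta$ and the upper limit in (16) vanish.

*Proof.* Put $\Lambda=\sqrt{L^2-1}$. The Lipschitz condition on $T$ is equivalent to
$$\|Ax-Ay\|^2\le\Lambda^2\|x-y\|^2+2\langle Ax-Ay,x-y\rangle.$$
By (16), $\eta_n\to0$, and we consider only $n$ so large that $\xi_n+\eta_n\le1$. Expanding the square shows that $(1-\xi_n)I-\eta_nA$ is Lipschitz with constant $((1-\xi_n)^2+\Lambda^2\eta_n^2)^{1/2}$. Hence $G_n=I-\eta_nA-\xi_nF$ is Lipschitz with constant
$$q_n=1-\mu\xi_n+\frac{\Lambda^2\eta_n^2}{2(1-\xi_n)}.$$
In particular,

$$\|x_{n+1}-p\|\le q_n\|x_n-p\|+\xi_n\|Fp\|. \tag{18}$$

Take $w_n$ from Lemma 5 with the pair $(A,N_C)$, and set
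$$v_n=\frac{w_n}{\gamma_{n-1}}+Fx_n,\qquad h_n=\frac{x_n-x_{n+1}}{\xi_n},\qquad t_n=\frac{\gamma_{n-1}}{\gamma_n}-1=\theta_n\xi_n.$$
Then (6) gives
$$\|h_n\|^2\le\langle(1+t_n)v_n-t_nFx_n,\,h_n\rangle,\qquad \|v_{n+1}\|\le q_n\|h_n\|.$$
The Cauchy–Schwarz inequality yields

$$q_n^{-1}\|v_{n+1}\|\le\|h_n\|\le(1+t_n)\|v_n\|+|t_n|\,\|Fx_n\|. \tag{19}$$

Using instead $2(1+t_n)\langle v_n,h_n\rangle\le(1+t_n)^2\|v_n\|^2+\|h_n\|^2$, we get

$$\|v_{n+1}\|^2\le q_n^2(1+t_n)^2\|v_n\|^2+2q_n^2\theta_n\langle Fx_n,x_{n+1}-x_n\rangle. \tag{20}$$

Finally, (4) gives

$$\|Ax_n\|\le\gamma_n(1+t_n)\big(\|v_n\|+\|Fx_n\|\big). \tag{21}$$

Estimates (18)–(21) use no condition on the parameters other than $\xi_n+\eta_n\le1$.

By (16), there is $\delta>0$ such that $q_n$ and $q_n(1+t_n)$ are at most $1-\delta\xi_n$ for large $n$. Lemma 3, applied to (18) and then to (19), shows that $\{x_n\}$, $\{v_n\}$, and $\{h_n\}$ are bounded. By (21), $\|Ax_n\|=O(\gamma_n)$, so Lemma 4 gives $x_n\to p$.

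Now $q_n^2\theta_nFx_n\to\theta Fp$ and $\|x_{n+1}-x_n\|=O(\xi_n)$. The last term of (20) therefore equals $2\theta\langle Fp,x_{n+1}-x_n\rangle+o(\xi_n)$. Put
$$E_n=\|v_n\|^2-2\theta\langle Fp,x_n-p\rangle=\|v_n\|^2+o(1).$$
Then
$$E_{n+1}\le E_n-\delta\xi_n\|v_n\|^2+o(\xi_n)=(1-\delta\xi_n)E_n+o(\xi_n).$$
Lemma 3 gives $v_n\to0$, and (21) gives (17). If $C=H$, then $w_n=Ax_n$, and the last assertion follows from $v_n\to0$. □

**Corollary 10.** *Let $T$ and $\varrho$ be as in Theorem 9, and let $\varepsilon>0$. Suppose that, for large $n$,*
$$\xi_n=\frac{1+\varepsilon}{(1-\kappa)n},\qquad\eta_n=\frac1{\sqrt{(L^2-1)n}}.$$
*Then $x_n\to p$ and*
$$\limsup_{n\to\infty}\sqrt n\,\|x_n-Tx_n\|\le(1+\varepsilon)\frac{\sqrt{L^2-1}}{1-\kappa}\|p-\varrho(p)\|.$$

*Proof.* Both summands in the inequality of (16) equal $\mu/(2+2\varepsilon)$, and $\gamma_n=(1+\varepsilon)\Lambda/(\mu\sqrt n)$. □

In the following converse, the mapping is fixed before the parameters are chosen. It therefore covers adaptive rules, random rules, and line searches.

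**Theorem 11.** *Let $H$ be separable and infinite-dimensional. Take $C=H$, $x_0=0$, and $\varrho=\kappa I$ with $\kappa\in[0,1)$.*

(i) *For each $L>1$ there is an $L$-Lipschitz pseudocontraction $T$ with a unique fixed point $p$, of norm one, such that for all real sequences $\{\xi_n\}$ and $\{\eta_n\}$ the iterates* (1) *satisfy*
$$\limsup_{n\to\infty}\sqrt n\,\|x_n-Tx_n\|\ge\sqrt{L^2-1}=\frac{\sqrt{L^2-1}}{1-\kappa}\|p-\varrho(p)\|.$$

(ii) *For each $\nu\in(0,1)$ there are $c_\nu>0$ and a pseudocontraction $T$, $\nu$-Hölder on bounded sets and with a unique fixed point, such that for all real sequences $\{\xi_n\}$ and $\{\eta_n\}$,*
$$\limsup_{n\to\infty}n^{\nu/2}\|x_n-Tx_n\|\ge c_\nu.$$

*Proof.* Both examples use the same mechanism. Leaving the origin excites a family of planar rotations, and these cannot be damped quickly while the residual stays small.

Identify $H$ with $\mathbb R\times\ell^2(\mathbb C)$, regarded as a real Hilbert space, and write $x=(s,(y_j)_{j\ge1})$. Let $p=(1,0)$ and $f=(1,(b_j))$, where $b_j>0$ and $\sum b_j^2\le1$. Define
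$$\psi(x)=\big(\tfrac12-\langle f,x\rangle\big)^+,\qquad Sx=\tfrac14\big[(s-1)p-\psi(x)f\big].$$
The mapping $S$ is the gradient of the convex function $\frac18[(s-1)^2+\psi^2]$. It is monotone and Lipschitz, and $Sp=0$.

We shall choose a continuous monotone mapping $Bx=(0,(B_jy_j)_j)$, where each $B_j:\mathbb C\to\mathbb C$ vanishes exactly at $0$. Put $A_0=S+B$. Then
$$\langle A_0x,x-p\rangle\ge\tfrac14\big[(s-1)^2+\psi(x)^2\big].$$
At a zero of $A_0$ we therefore have $s=1$ and $Sx=0$, and hence $Bx=0$. So $p$ is the only zero of $A_0$.

In each case we shall argue by contradiction and check that the iterates $x_n=(s_n,(y_{n,j})_j)$ satisfy

$$x_{n+1}=a_nx_n-\eta_nA_0x_n\ \ (a_n\in\mathbb R),\qquad s_n\to1,\qquad\psi(x_n)=0\ \text{ for large }n. \tag{22}$$

We record two consequences of (22). First, there is a last index $m$ with $x_m=0$. Then $\eta_m\ne0$, and $(a_n,\eta_n)\ne(0,0)$ for $n>m$. Moreover,

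$$y_{m+1,j}=\tfrac18\eta_mb_j,\qquad y_{n+1,j}=a_ny_{n,j}-\eta_nB_jy_{n,j}+\tfrac14\eta_n\psi(x_n)b_j. \tag{23}$$

Second, take $n_0>m$ so large that $\psi(x_n)=0$ and $1/2\le s_n\le2$ for $n\ge n_0$. For $\lambda>0$ put $\pi_n(\lambda)=(a_n^2+\lambda^2\eta_n^2)^{1/2}$. The first coordinate of (22) and the Cauchy–Schwarz inequality give
$$s_{n+1}^2\le\pi_n(\lambda)^2\big(s_n^2+\lambda^{-2}\|A_0x_n\|^2\big).$$
Hence, for $n_0\le k<N$,

$$\prod_{n=k}^{N-1}\pi_n(\lambda)\ge\frac{s_N}{s_k}\exp\Big(-\sum_{n=k}^{N-1}\frac{\|A_0x_n\|^2}{2\lambda^2s_n^2}\Big). \tag{24}$$

*Part* (i). Let $\Lambda=\sqrt{L^2-1}$, and let $\lambda_j\in[\Lambda/2,\Lambda)$ increase strictly to $\Lambda$. Take $B_jy=i\lambda_jy$, and choose the $b_j$ so small that also

$$\sum_j\frac{b_j^2\lambda_j^2}{\Lambda^2-\lambda_j^2}\le1. \tag{25}$$

Set $T=I-A_0$. This is a pseudocontraction, and we check that it is $L$-Lipschitz. Let $z=x-x'=(z_0,(z_j))$ and $\chi=\psi(x')-\psi(x)$. Then $\chi\langle f,z\rangle\ge\chi^2$, and $Sx-Sx'=\frac14(z_0p+\chi f)$. Thus
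$$\langle Sx-Sx',z\rangle\ge\tfrac14(z_0^2+\chi^2),\qquad\|Sx-Sx'\|^2\le\tfrac3{16}(z_0^2+\chi^2).$$
Since $\langle Bz,z\rangle=\langle Bz,p\rangle=0$, it follows that
$$\begin{aligned}\|Tx-Tx'\|^2&\le\|z\|^2+\|Bz\|^2-\tfrac14\chi^2+\tfrac12\chi\langle f,Bz\rangle\\&\le\|z\|^2+\|Bz\|^2+\tfrac14\langle f,Bz\rangle^2.\end{aligned}$$
By (25), $\langle f,Bz\rangle^2\le\sum_{j\ge1}(\Lambda^2-\lambda_j^2)|z_j|^2$. The right side is therefore at most $L^2\|z\|^2$.

Suppose that $\limsup\sqrt n\,\|A_0x_n\|<c<\Lambda$. The recursion in (22) holds with $a_n=1-\mu\xi_n$. The imaginary part of the $j$th complex coordinate of $A_0x_n$ is $\lambda_j\operatorname{Re}y_{n,j}$, so $\sum_jb_j\operatorname{Re}y_{n,j}\to0$. The first coordinate gives $s_n-1-\psi(x_n)\to0$. Hence $\liminf\langle f,x_n\rangle\ge1$, and the rest of (22) follows.

By (23), $y_{n,j}=b_jP_n(i\lambda_j)$ for $n>m$, where the polynomials $P_n$ are given by
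$$P_{m+1}=\eta_m/8,\qquad P_{n+1}(X)=(a_n-\eta_nX)P_n(X)+\eta_n\psi(x_n)/4.$$
None of them is the zero polynomial. Indeed, a step with $\eta_n\ne0$ raises the degree, and a step with $\eta_n=0$ multiplies by $a_n\ne0$.

Increase $n_0$ so that $\|A_0x_n\|\le cs_n/\sqrt n$ for $n\ge n_0$. Since $P_{n_0}$ has finitely many roots, there is $j$ with $\lambda_j>c$ and $y_{n_0,j}\ne0$. For $n\ge n_0$ we have $|y_{n+1,j}|=\pi_n(\lambda_j)|y_{n,j}|$. By (24), there is $c'>0$ such that
$$\|A_0x_N\|\ge\lambda_j|y_{N,j}|\ge c'N^{-c^2/(2\lambda_j^2)}\qquad(N>n_0).$$
As $c^2/(2\lambda_j^2)<1/2$, this contradicts $\|A_0x_N\|=O(N^{-1/2})$.

*Part* (ii). For $t\ge0$ let
$$\beta(t)=\min\{t,t^{\nu/2}\},\qquad\alpha(t)=\nu^{-1}\big(\beta(t)-\tfrac12\big)^+.$$
Define $\Phi:\mathbb C\to\mathbb C$ by $\Phi(0)=0$ and $\Phi(y)=(\alpha(|y|)+i\beta(|y|))\,y/|y|$.

At radius $t\notin\{0,1/2,1\}$, in the polar frame, the symmetric part of $D\Phi$ has diagonal entries $\alpha'\ge0$ and $\alpha/t\ge0$, and off-diagonal entry $(\beta'-\beta/t)/2$. The off-diagonal entry vanishes for $t<1$. For $t>1$ its square is at most $\beta^2/(4t^2)$, whereas $\alpha'\alpha/t\ge\beta^2/(4\nu t^2)$. Hence $\Phi$ is monotone.

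Also, $\|D\Phi(y)\|$ is bounded by a constant times $\min\{1,|y|^{\nu/2-1}\}$. Integration along segments gives $|\Phi(y)-\Phi(y')|\le K_2\,\beta(|y-y'|)$, with $K_2$ depending only on $\nu$.

Now put
$$d_j=2^{-j},\qquad\lambda_j=d_j^{\nu-1},\qquad b_j=d_j^{(1+\nu)/2},\qquad B_jy=d_j^\nu\,\Phi(y/d_j).$$
If $t=\|x-x'\|>0$, then
$$\|Bx-Bx'\|^2\le K_2^2\,t^{2\nu}\sum_j\min\big\{(t/d_j)^{2-2\nu},\,(t/d_j)^{-\nu}\big\}.$$
The sum splits into two geometric series and is bounded independently of $t$. So $B$ maps $H$ into $H$ and is monotone and $\nu$-Hölder.

For real $a$ and $\eta$ we have

$$\begin{aligned}|ay-\eta B_jy|&=(a^2+\lambda_j^2\eta^2)^{1/2}\,|y|&&\text{if }|y|\le d_j/2,\\ |ay-\eta B_jy|&\ge\tfrac\nu6(a^2+\lambda_j^2\eta^2)^{1/2}\,d_j&&\text{if }|y|\ge d_j/2.\end{aligned} \tag{26}$$

The first line holds because $B_jy=i\lambda_jy$ there. For the second, write $B_jy=(\tilde\alpha+i\tilde\beta)y$, where $0\le\tilde\alpha\le\tilde\beta/\nu$ and $\tilde\beta|y|\ge\lambda_jd_j/2$. Put $Z=|a-\eta\tilde\alpha-i\eta\tilde\beta|$. Then $|\eta|\tilde\beta\le Z$ and $|a|\le(1+1/\nu)Z$. Therefore
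$$\tfrac12d_j(|a|+\lambda_j|\eta|)\le|y|\,(|a|+|\eta|\tilde\beta)\le3Z|y|/\nu,$$
which proves (26).

Let $Vx=x-\operatorname{proj}_{\{\|z\|\le2\}}x$, and set $A=A_0+V$ and $T=I-A$. Then $T$ is a pseudocontraction, is $\nu$-Hölder on bounded sets, and fixes $p$. The vector $Vx$ is a nonnegative multiple of $x$ and vanishes for $\|x\|\le2$. From
$$\|Vx\|(\|x\|-1)\le\langle Ax,x-p\rangle\le\|Ax\|(\|x\|+1)$$
we get $\|Vx\|\le3\|Ax\|$. Consequently,

$$\|A_0x\|\le4\|Ax\|,\qquad\|x\|\le2+3\|Ax\|. \tag{27}$$

In particular, $\operatorname{Fix}(T)=\{p\}$.

Put $c_1=\frac\nu{24}e^{-2/(1-\nu)}$ and $c_\nu=c_1/4$. Suppose that $\limsup n^{\nu/2}\|Ax_n\|<c_\nu$. By (27), the iterates are bounded and

$$\|A_0x_n\|<c_1n^{-\nu/2} \tag{28}$$

for large $n$. Lemma 2(i) shows that $x_n$ converges weakly to $p$. Thus $s_n\to1$ and $\langle f,x_n\rangle\to1$. Absorbing $\eta_nVx_n$ into $a_nx_n$, we obtain (22). Increase $n_0$ so that (28) holds for $n\ge n_0$.

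We claim that $|y_{n,j}|/d_j\to\infty$ as $j\to\infty$, for each fixed $n>m$. For $n=m+1$ this follows from (23). Assume it for some $n$. If $\eta_n=0$, then $y_{n+1,j}=a_ny_{n,j}$ with $a_n\ne0$. If $\eta_n\ne0$, then (23) and (26) give, for large $j$,
$$|y_{n+1,j}|\ge|\eta_n|\big(\tfrac\nu6d_j^\nu-\tfrac14\psi(x_n)b_j\big).$$
Since $b_j=o(d_j^\nu)$ and $\nu<1$, the claim follows by induction.

Fix $j$ so large that $|y_{n_0,j}|\ge d_j/2$ and $N:=d_j^{-2}>n_0$. Then $\lambda_j^2=N^{1-\nu}$, so by (28) the sum in (24) with $\lambda=\lambda_j$ is at most $2/(1-\nu)$. Let $k$ be the last index in $[n_0,N-1]$ with $|y_{k,j}|\ge d_j/2$. Use the second line of (26) at step $k$ and the first line at the later steps. Together with (24), this gives
$$|y_{N,j}|\ge\frac\nu6\,d_j\prod_{n=k}^{N-1}\pi_n(\lambda_j)\ge c_1d_j.$$
Hence $\|A_0x_N\|\ge|B_jy_{N,j}|\ge d_j^\nu\beta(c_1)=c_1N^{-\nu/2}$, contradicting (28). □

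When the viscosity mapping is constant, the factor $1+\varepsilon$ in Corollary 10 can be removed.

**Algorithm 12.** Given $\bar x\in H$, $x_0\in C$, and $L>1$, compute
$$x_{n+1}=\operatorname{proj}_C\big[\xi_n\bar x+(1-\xi_n-\eta_n)x_n+\eta_nTx_n\big],$$
where $\xi_n,\eta_n\in(0,1]$ and, for large $n$,
$$\xi_n=\frac1n\Big(1+\frac1{\log n}\Big),\qquad\eta_n=\frac1{\sqrt{(L^2-1)n}}.$$

**Corollary 13.** *Let $T:C\to C$ be an $L$-Lipschitz pseudocontraction with $L>1$ and $\operatorname{Fix}(T)\ne\emptyset$. Then Algorithm 12 converges strongly to $p=\operatorname{proj}_{\operatorname{Fix}(T)}\bar x$, which is the minimum-norm fixed point when $\bar x=0$. Moreover,*
$$\limsup_{n\to\infty}\sqrt n\,\|x_n-Tx_n\|\le\sqrt{L^2-1}\,\|p-\bar x\|.$$
*No choice of parameters guarantees a factor smaller than $\sqrt{L^2-1}$ in all Hilbert spaces.*

*Proof.* The last assertion is Theorem 11(i) with $\kappa=0$. For the others, we use (18)–(21) with $\mu=1$ and $Fx=x-\bar x$. Put
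$$\varepsilon_n=1/\log n,\qquad\zeta_n=\varepsilon_n/n,\qquad k_n=1/(2+2\varepsilon_n).$$
Then $\sum\zeta_n=\infty$ and $\gamma_n=\Lambda(1+\varepsilon_n)/\sqrt n$. Direct expansion gives
$$t_n=\frac1{2n}+O\Big(\frac{\varepsilon_n^2}n\Big),\qquad q_n=1-\frac1{2n}-\zeta_n+O(n^{-2}).$$
It follows that
$$q_n^2(1+t_n)^2=1-(2+o(1))\zeta_n,\qquad q_n^2\theta_n=k_n+O(\varepsilon_n^2),$$
and we also have $k_n-k_{n-1}=o(\zeta_n)$. By (18) and Lemma 3, $\{x_n\}$ is bounded. By (19), $\|x_{n+1}-x_n\|=O(1/n)(1+\|v_n\|)$.

Set $\phi_n=\|x_n-\bar x\|^2-\|p-\bar x\|^2$, so that $2\langle Fx_n,x_{n+1}-x_n\rangle\le\phi_{n+1}-\phi_n$. Replacing $q_n^2\theta_n$ by $k_n$ in (20) costs at most $o(\zeta_n)(1+\|v_n\|^2)$. Therefore, for large $n$,
$$\|v_{n+1}\|^2\le(1-\zeta_n)\|v_n\|^2+k_n(\phi_{n+1}-\phi_n)+o(\zeta_n).$$
For $E_n=\|v_n\|^2-k_{n-1}\phi_n$, this implies
$$E_{n+1}\le(1-\zeta_n)E_n+\zeta_n\big(|\phi_n|+o(1)\big).$$
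By Lemma 3, $\limsup E_n\le\limsup|\phi_n|<\infty$. So $\{v_n\}$ is bounded, and (21) and Lemma 4 give $x_n\to p$. Then $\phi_n\to0$, and the same bound on $\limsup E_n$ gives $v_n\to0$. The residual estimate now follows from (21). □
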